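\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trank}{term-rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde O}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A Randomized $\tO(mn+n^3)$-Operation Method for Vanishing Pairs\\
of Rank-1 Coefficient Mixed Matrices}
\author{Claude}
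\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-1 coefficient mixed (1CM) matrix is an $n\times n$ symbolic matrix
$A_0+\sum_{i=1}^m\alpha_ib_ic_i^\top$. To regularize nonlinear
differential-algebraic equations, Oki and Song (2024) compute a certificate of
singularity of such a matrix, called a vanishing pair, in $O((n+m)^3\log(n+m))$
operations. The fastest known randomized approach multiplies an $n\times m$
matrix by an $m\times n$ matrix, which takes $n^{25/8+o(1)}$ operations for
$m=n^2$.

We show that this product can be avoided. Given $A_0$ and the vectors $b_i,c_i$
over $\mathbb{R}$ or any sufficiently large field, our Monte Carlo algorithm
computes the exact rank, a substitution of maximum rank, and, for a singular
matrix, a vanishing pair. It uses $\tO(mn+n^3)$ arithmetic operations with fast
matrix multiplication and $\tO(mn+n^{3.5})$ without it. The first bound improves
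on the best known one for $m=n^k$ with any fixed $k\ge1.87$, and it is optimal
up to logarithmic factors for dense inputs with $m\ge n^2$. The same bounds hold
for exact linear matroid intersection on two $n\times m$ matrices over such a
field.
\end{abstract}

\section{Introduction}

A \emph{differential-algebraic equation} (DAE)
$f(x,\dot x,\dots,x^{(k)},t)=0$ usually has to be preprocessed before it can be
integrated numerically. Structural preprocessing methods such as
Pryce's~\cite{pryce} require a functional matrix, the \emph{system Jacobian}, to
be nonsingular. When it is singular, one tries to \emph{regularize} the DAE,
that is, to replace it by an equivalent one that meets this requirement.

The regularization method of Oki and Song~\cite{os} models the system Jacobian
by a \emph{rank-1 coefficient mixed matrix} (1CM-matrix)
\begin{equation}\label{eq:A}
 A=A_0+\alpha_1b_1c_1^\top+\dots+\alpha_mb_mc_m^\top .
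\end{equation}
Here $A_0$ is an arbitrary constant $n\times n$ matrix, the $b_i$ and $c_i$ are
nonzero constant vectors, and the $\alpha_i$ are distinct symbols. The method
looks for a \emph{vanishing pair}: nonsingular constant matrices $U,V$ such that
$UAV$ has term-rank less than $n$. Such a pair exists exactly when $A$ is
singular~\cite{iks}, and it determines the next transformation of the DAE. The
main algorithmic theorem of~\cite{os} finds a vanishing pair deterministically
in $O((n+m)^3\log(n+m))$ operations, using a rank formula of Soma~\cite{soma}.

The number $m$ of symbols can be much larger than $n$. Even linearly independent
coefficient matrices allow $m=n^2$, and the input then has $\Theta(n^3)$
entries. For large $m$, the fastest known approach is to substitute random
values for the symbols~\cite{lovasz}; a certificate can then be extracted from
the resulting matrix~\cite{ikqs,iwamasa}. Writing this matrix down already
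requires the product of an $n\times m$ and an $m\times n$ matrix. For $m=n^k$
with $k\ge1$, the best bound for this product is $n^{1+k+1/(4k)+o(1)}$, given in
the recent preprints~\cite{avz,uznanski}. This exceeds the input size by a
polynomial factor for every fixed $k$.

In this paper, we give a Monte Carlo algorithm that finds the rank and a
vanishing pair in $\tO(mn+n^3)$ operations over a sufficiently large field
(Theorem~\ref{thm:main}). This bound needs only matrix multiplication with
exponent $5/2$. With classical multiplication, the cost model of~\cite{os}, it
becomes $\tO(mn+n^{3.5})$. Table~\ref{tbl} compares the bounds.

\begin{table}[ht]
\centering
\caption{Operation counts for $m=n^k\ge n$. The last column omits factors
$n^{o(1)}$. For random substitution, only the rank computation is counted.}
\label{tbl}
\begin{tabular}{lll}\toprule
Method & Operations & $m=n^2$\\\midrule
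Oki--Song~\cite{os} (deterministic) & $O((n+m)^3\log(n+m))$ & $n^6$\\
Random substitution, classical multiplication & $O(mn^2)$ & $n^4$\\
Random substitution, fast multiplication & $n^{1+k+1/(4k)+o(1)}$ & $n^{3.125}$\\
\textbf{This paper}, classical multiplication & $\tO(mn+n^{3.5})$ & $n^{3.5}$\\
\textbf{This paper}, fast multiplication & $\tO(mn+n^3)$ & $n^3$\\\bottomrule
\end{tabular}
\end{table}

Our algorithm searches for augmenting paths in a sample of the symbols. The
search produces $\tO(n)$ candidate certificates, and the symbols that violate
them are sampled at a higher rate. Testing every symbol against every candidate
would cost $\tO(mn^2)$ operations. We instead test whole groups of symbols that
have behaved alike so far, and we test a symbol less often if it repeatedly
loses its group. The main new ingredient is a linear-algebraic bound
(Lemma~\ref{lem:expel}) showing that the symbols of an optimal solution seldom
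lose their groups.

The improvement concerns matrices with many symbols. We beat random substitution
for $k>1+\sqrt3/2\approx1.866$ with fast multiplication, and for $k>3/2$ with
classical multiplication. For smaller $k$ we claim no improvement over it.
Unlike the algorithm of~\cite{os}, ours errs with small probability. As
in~\cite{os}, we count exact arithmetic operations, not bit operations.

\paragraph{Related Work.}
The case $A_0=O$ is linear matroid intersection~\cite{lovasz}. It is solved
deterministically in $O(mn^2\log n)$ operations by Cunningham~\cite{cunningham},
and in $O(mn^{3/2+\varepsilon})$ operations by Hamada~\cite{hamada} using the
recent bounds on rectangular multiplication. Harvey's randomized
algorithm~\cite{harvey} takes $O(mn^{\omega-1})$ operations, where $\omega$ is
the matrix multiplication exponent, and Cheung, Kwok, and Lau~\cite{ckl} made it
sensitive to the optimal value. The closest work is that of Terao~\cite{terao}.
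He obtains a $(1-\varepsilon)$-approximation in
$\tO_\varepsilon(\mathrm{nnz}+\rho^\omega)$ time, where $\mathrm{nnz}$ is the
number of nonzero entries and $\rho$ is the optimum, and he asks whether this
time suffices for an exact solution. Corollary~\ref{cor:lmi} shows that it does
for dense instances with $m\ge n^2$. The usual reduction of~\eqref{eq:A} to
matroid intersection~\cite{soma} has dimension $\Theta(n+m)$, so we handle $A_0$
directly.

Several of our tools are borrowed. The reweighting is Clarkson's~\cite{clarkson},
which was adapted to approximate matching and matroid intersection
in~\cite{assadi,quanrud}. Span tests in the style of Freivalds appear
in~\cite{terao}, and exchange graphs are explored by binary search
in~\cite{clssw,bmnt}. We also use the smaller-half rule of partition
refinement~\cite{pt} and the logarithmic method~\cite{bs}. Inspecting less
important elements less often is the idea behind weighted
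push-relabel~\cite{bbst}. Lemma~\ref{lem:flags} is a form of weak duality for
degrees of determinants; see~\cite{hirai}.

\paragraph{Organization.}
Sections~\ref{sec:cuts} and~\ref{sec:sketch} collect preliminaries.
Section~\ref{sec:method} gives the algorithm, and Section~\ref{sec:monitor}
constructs the data structure on which it relies. Section~\ref{sec:conc} closes
with open problems.

\paragraph{Notations.}
Let $[n]=\{1,\dots,n\}$ and $N=n+m$. Logarithms are binary unless written $\ln$,
and $\tO$ hides powers of $\log N$. We work over a field $\F$ and write $\rho$
for the rank of $A$ over $\F(\alpha_1,\dots,\alpha_m)$. By repeating a term, we
may assume $m\ge2$. Elements of $[m]$ are called \emph{indices}, and
$Y_J=\spn\{b_i\mid i\in J\}$ for $J\subseteq[m]$. We write $c\perp X$ if
$c^\top x=0$ for all $x\in X$, and $M^{-1}(Y)$ for the preimage of $Y$ under $M$.
The \emph{term-rank} of a matrix is the least number of rows and columns that
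contain all its nonzero entries; it is at least the rank. A matrix $U$ is
\emph{upper-triangular along} $p\in\mathbb{Z}^n$ if $U_{ij}=0$ whenever
$p_i>p_j$.

We fix $\theta\in[5/2,3]$ such that two $n\times n$ matrices can be multiplied in
$O(n^\theta)$ operations. Classical multiplication gives $\theta=3$, and
$\theta=5/2$ is admissible over every field~\cite{cw}.

\section{Cuts and Augmenting Paths for 1CM-Matrices}\label{sec:cuts}

We describe certificates in terms of subspaces.

\begin{definition}
A \emph{cut} of a constant matrix $M$ is a pair $(X,Y)$ of subspaces of $\F^n$
with $MX\subseteq Y$. Its \emph{value} is $v(X,Y)=n-\dim X+\dim Y$. It
\emph{covers} an index $i$ if $c_i\perp X$ or $b_i\in Y$, that is, if
$b_ic_i^\top X\subseteq Y$.
\end{definition}

\begin{lemma}\label{lem:pair}
Let $(X,Y)$ be a cut of $A_0$ that covers every index, and let
$p,q\in\mathbb{Z}^n$. From bases of $X$ and $Y$, one can compute in $O(n^3)$
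operations nonsingular $U$ and $V$, upper-triangular along $p$ and $q$
respectively, with $\trank UAV\le v(X,Y)$.
\end{lemma}

\begin{proof}
Order the rows and columns so that $p$ and $q$ are nondecreasing. Compute a
basis of $Y^\perp$ whose vectors have distinct first nonzero positions. Obtain
$U$ from the identity matrix by putting each of these vectors in the row given
by that position. Obtain $V$ in the same way, by columns, from a basis of $X$
with distinct last nonzero positions. Both matrices are upper-triangular and
nonsingular. All coefficient matrices of $A$ map $X$ into $Y$, so $UAV$ has a
zero block with $n-\dim Y$ rows and $\dim X$ columns. The other $v(X,Y)$ rows
and columns contain all nonzero entries.
\end{proof}

A \emph{specialization} of $A$ is a matrix $M=A_0+\sum_ia_ib_ic_i^\top$ with
$a_i\in\F$. Together with $M$ we store nonsingular $P,Q$ such that
$PMQ=D:=\diag(I_r,O)$, where $r=\rank M$. Put $M^-=QDP$. Then $I_n-M^-M$ has
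image $\ker M$, the matrix $I_n-MM^-$ has kernel $\im M$, and
\begin{equation}\label{eq:pre}
 M^{-1}(Y)=\ker M+M^-Y,\qquad \dim M^{-1}(Y)=n-r+\dim Y
 \qquad(Y\subseteq\im M).
\end{equation}
After adding $bc^\top$ to $M$, we can update $P$ and $Q$ in $O(n^2)$ operations.
Indeed, $O(n)$ elementary operations that together preserve $D$ make $Pb$ and
$Q^\top c$ vanish outside the coordinates $1,2,r+1$. It then remains to reduce a
block of size at most three.

With respect to $M$, an index $i$ is a \emph{source} if $c_i\not\perp\ker M$ and
a \emph{sink} if $b_i\notin\im M$. We write $i\to j$ if $c_j^\top M^-b_i\ne0$. An
\emph{augmenting path} is a sequence $i_1\to\dots\to i_k$ of distinct indices in
which $i_1$ is the only source, $i_k$ is the only sink, and $i_j\not\to i_l$ for
$l>j+1$. The following is a version of the augmentation step in~\cite{iks}.

\begin{lemma}\label{lem:aug}
For an augmenting path, $M+\sum_{j=1}^kb_{i_j}c_{i_j}^\top$ has rank $r+1$.
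\end{lemma}

\begin{proof}
The image lies in $\im M+\F b_{i_k}$, so the rank is at most $r+1$. For the
converse, assume $P=Q=I_n$. Choose a nonzero coordinate $\tau$ of $b_{i_k}$ and a
nonzero coordinate $\sigma$ of $c_{i_1}$, both beyond the $r$th. Consider the
minor on the first $r$ rows and columns together with the chosen row and column.
Let $B,C\in\F^{r\times k}$ consist of the first $r$ coordinates of the $b_{i_j}$
and the $c_{i_j}$. By Schur complements, this minor equals, up to sign,
\[
 \det\begin{pmatrix}I_r&0&B\\0&0&\tau e_k^\top\\C^\top&\sigma e_1&-I_k\end{pmatrix}
 =\det\begin{pmatrix}0&\tau e_k^\top\\\sigma e_1&-I_k-C^\top B\end{pmatrix}.
\]
Deleting the first row and the last column of $I_k+C^\top B$ leaves a triangular
matrix with diagonal entries $c_{i_{j+1}}^\top M^-b_{i_j}\ne0$. Hence the minor
is nonzero.
\end{proof}

\section{Sketching Methods}\label{sec:sketch}

Random field elements are drawn uniformly from a set $\Omega\subseteq\F$ whose
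size is a sufficiently large fixed power of $N$.

\subsection{Testing Sets of Indices}

Let $\beta,\gamma$ be vectors of $m$ indeterminates, and let $\xi,\eta$ be
vectors of $n$ indeterminates. For $G\subseteq[m]$, put
\[
 b(G)=\sum_{i\in G}\beta_ib_i,\qquad c(G)=\sum_{i\in G}\gamma_ic_i .
\]
A \emph{probe} for a pair $(X,Y)$ consists of two vectors. The first, $x$, is a
linear combination of constant vectors spanning $X$, whose coefficients are
distinct entries of $\beta$ and $\xi$. The second is $y=\Pi^\top\eta$, where
$\Pi\in\F^{n\times n}$ has kernel $Y$. Then $c(G)^\top x\ne0$ if and only if some
$i\in G$ has $c_i\not\perp X$. Likewise, $y^\top b(G)\ne0$ if and only if some
$i\in G$ has $b_i\notin Y$.

We store a set of indices in a binary trie of depth $O(\log m)$. Each node holds
the two sums for the indices below it. An insertion or a deletion costs
$O(n\log m)$ operations. By descending only into nodes with a nonzero test, we
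can enumerate either of the sets
\begin{equation}\label{eq:lists}
 G^b=\{i\in G\mid b_i\notin Y\},\qquad G^c=\{i\in G\mid c_i\not\perp X\}
\end{equation}
with delay $O(n\log m)$.

\subsection{Finding New Vectors}

Given a subspace $Y$ and a list $u_1,\dots,u_k\in\F^n$, call $u_j$ \emph{new} if
$u_j\notin Y+\spn\{u_1,\dots,u_{j-1}\}$. The next lemma is a variant of known
algorithms for bases and rank profiles; cf.~\cite{ckl}. We use the fact that the
pivot columns of an $n\times s$ matrix with $s=O(n)$, and a left inverse of the
matrix they form, can be found in $O(ns^{\theta-1})$ operations~\cite{imh}.

\begin{lemma}\label{lem:new}
Let a list of $k\le N^{O(1)}$ vectors and a matrix $\Pi\in\F^{n\times n}$ with
kernel $Y$ be given, and let $\delta$ be the number of new vectors. The new
vectors and a matrix with kernel $Y+\spn\{u_1,\dots,u_k\}$ can be found in
$\tO(nk+n^2(\delta+1)^{\theta-2})$ operations, with error probability
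$N^{O(1)}/|\Omega|$.
\end{lemma}

\begin{proof}
Start with $s=2$, and repeat the following while the list has at least $s$
members. Divide it into $s$ consecutive blocks whose sizes differ by at most one.
Take a fresh random combination of each block, multiply these $s$ columns by
$\Pi$, and find the pivot columns. If there are more than $s/2$ pivots, double
$s$. Otherwise delete the blocks of the non-pivot columns, which removes at least
a quarter of the list.

A block containing a new vector gives a pivot except with probability
$1/|\Omega|$. Deleting vectors that are not new does not change which vectors are
new. There are at most $\delta$ pivots, so $s\le\max\{2,4\delta\}$ throughout.
Hence there are $O(\log N)$ iterations, each of cost $O(nk+n^2s^{\theta-2})$.

Finally, multiply the remaining vectors by $\Pi$. The pivot columns identify the
new vectors. If $W$ is the matrix of these columns and $W'$ is a left inverse of
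$W$, then $\Pi-W(W'\Pi)$ has the required kernel.
\end{proof}

\begin{remark}\label{rem:ideal}
We analyze an \emph{ideal run}, in which $\beta,\gamma,\xi,\eta$ are
indeterminates and Lemma~\ref{lem:new} never errs. Each subroutine is charged its
stated cost. The \emph{actual run} substitutes independent elements of $\Omega$
for the indeterminates, once and for all.

The indeterminates will affect decisions only through zero tests of degree at
most two, and through finding the new vectors in a list $b(G_1),b(G_2),\dots$
with $Y=0$. In the latter case, the answer is preserved if one nonzero maximal
minor of the new vectors stays nonzero. Thus the two runs agree provided that
Lemma~\ref{lem:new} does not err and $N^{O(1)}$ nonzero polynomials of degree
$O(n)$ do not vanish. The ideal run determines these polynomials independently
of the substituted values. By the Schwartz--Zippel lemma, the runs agree with
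probability at least $1-1/(2N)$.
\end{remark}

\section{Proposed Method}\label{sec:method}

\subsection{Overview}

Our main result is as follows. The operation count includes field operations,
random choices, and operations on words of $O(\log N)$ bits.

\begin{theorem}\label{thm:main}
Let $\F$ be infinite or have at least $N^{C}$ elements, where $C$ is a
sufficiently large absolute constant. Given $A_0$ and the vectors $b_i,c_i$ of a
1CM-matrix~\eqref{eq:A}, a randomized algorithm computes the following in
$\tO(mn+n^{\theta+1/2})$ operations, with probability at least $1-1/N$:
\begin{enumerate}
\item[(i)] $\rho=\rank A$ and a specialization of rank $\rho$ in which only
$\tO(n)$ of the $a_i$ are nonzero;
\item[(ii)] nonsingular constant matrices $U,V$ with $\trank UAV=\rho$, which are
upper-triangular along any prescribed $p,q\in\mathbb{Z}^n$, respectively.
\end{enumerate}
In particular, a vanishing pair of a singular $A$ is found in $\tO(mn+n^3)$
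operations for $\theta=5/2$.
\end{theorem}

The triangularity in (ii) is the condition under which~\cite{os} turns a
vanishing pair into a transformation of the DAE. The algorithm has two steps.

\begin{description}
\item[Step 1.] Set $M=A_0$. For $d=2^{\lfloor\log n\rfloor},\dots,4,2,1$, call
Algorithm~\ref{alg} with parameter $d$ a total of $\Theta(\log N)$ times.
\item[Step 2.] Run one search over all indices to obtain a cut of value
$\rank M$, and convert it into $(U,V)$.
\end{description}

Step~1 relies on a data structure that we call a \emph{monitor}. It receives cuts
$(X_t,Y_t)$ with their probes, one at a time. After each cut it \emph{reports}
some of the indices that the cut does not cover. The cuts arrive in
\emph{chains}: nonempty consecutive segments in which $Y_t\subseteq Y_{t+1}$. The
start of each chain is announced. The choice of the next cut, and the decision to
stop, may depend on everything that has happened so far.

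\begin{proposition}\label{prop:monitor}
Let $M_0$ be a specialization, and let $\Delta,H,T\le N^{O(1)}$ be positive
integers with $H\le T$ and $T\ge2$. There is a monitor with the following
property. Suppose that it receives at most $T$ cuts of $M_0$ in at most $H$
chains, and that every index reported $\Delta$ times is covered by all later
cuts. Then its expected cost is $\tO(mn+Tn^2+Hn^\theta)$, and
\begin{equation}\label{eq:monitor}
 \E\sum_t\bigl(\rho-v(X_t,Y_t)\bigr)\le\Delta n .
\end{equation}
\end{proposition}

Inequality~\eqref{eq:monitor} says that an algorithm that respects the reports
cannot produce cuts of small value for long. We prove the proposition in
Section~\ref{sec:monitor}.

\subsection{Step 1: Maximizing Rank}

For $1\le d\le n$, set
\[
 \Delta=\lceil\log m\rceil,\qquad T=\lceil4(\Delta+1)n/d\rceil,\qquad
 H=\min\{d,T\}.
\]
Then $TH\le Td=\tO(n)$ and $H=\tO(\sqrt n)$. In Algorithm~\ref{alg}, we call an
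iteration of the outer loop a \emph{search} and an iteration of the inner loop a
\emph{layer}.

\begin{algorithm}[ht]
\caption{Increasing the rank of a specialization $M$ by $d$}\label{alg}
\begin{algorithmic}[1]
\State $M_0\gets M$ and $S\gets\emptyset$; start a monitor with parameters
  $\Delta,H,T$
\State For each $i\in[m]$, set $w_i\gets1/m$ and add $i$ to $S$ with probability
  $w_i$
\For{$d$ searches}
  \State $J\gets$ the empty list
  \Loop
    \State $X\gets M^{-1}(Y_J)$\label{l:X}
    \State Append to $J$ all $i\in S\setminus J$ with $c_i\not\perp X$\label{l:J}
    \State If $J$ contains a sink, augment $M$ along a path in $J$ and end this
      search\label{l:aug}
    \State With probability $1/d$, submit $(X,Y_J)$ to the monitor. For each
      reported $i$, double $w_i$ and then add $i$ to $S$ with probability
      $\min\{1,w_i\}$\label{l:submit}
    \State If $T$ cuts have been submitted, \Return $M$
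  \EndLoop
\EndFor
\State \Return $M$
\end{algorithmic}
\end{algorithm}

The path in Line~\ref{l:aug} is built backwards from the first sink in $J$. As
long as the current index $j$ is not a source, we move to the first $i$ in $J$
with $i\to j$. By~\eqref{eq:pre}, such an $i$ exists and was appended in an
earlier layer than $j$. Taking the first one excludes shortcuts. We therefore
obtain an augmenting path with at most one index from each layer, and we apply
Lemma~\ref{lem:aug} to it.

\begin{lemma}\label{lem:step1}
In expectation, Algorithm~\ref{alg} executes $\tO(n)$ layers and uses
$\tO(mn+n^{\theta+1/2})$ operations. If $\rho-\rank M_0\ge2d-1$, it increases the
rank by $d$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
We first check the hypotheses of Proposition~\ref{prop:monitor}. By
Line~\ref{l:J}, a submitted pair is a cut of $M$ that covers $S$. Since $M-M_0$
is a combination of the $b_ic_i^\top$ with $i\in S$, the pair is also a cut of
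$M_0$. The cuts submitted in one search form a chain, so there are at most $H$
chains. An index reported $\Delta$ times has $w_i\ge1$ and hence belongs to $S$.

\emph{Success probability.}
Let $e$ be the increase of $\dim Y_J$ in Line~\ref{l:J} of a layer.
By~\eqref{eq:pre}, the cut of that layer has value $\rank M+e$. The sum of $e$ is
at most $n$ over one search, and at most $dn$ over all layers. The coin in
Line~\ref{l:submit} is tossed after $e$ is determined. Hence the expected sum of
$e$ over the submitted cuts is at most $n$.

Let $\tau$ be the number of submitted cuts. If $\rho-\rank M_0\ge2d-1$, then
$\rho-\rank M\ge d$ at every submission, so \eqref{eq:monitor} gives
$d\,\E\tau-n\le\Delta n$. Markov's inequality yields $\Pr[\tau=T]\le1/4$. When
$\tau<T$, all $d$ augmentations are performed. Without any assumption on $M_0$,
the expected number of layers is at most $dT+d=\tO(n)$.

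\emph{Sample size.}
A set of the form $\{i\mid b_i\in Y\}$ is determined by at most $n$ of its
members, namely a basis. The same holds for $\{i\mid c_i\perp X\}$. Therefore at
most $(m+1)^{2n}$ sets $Z$ can occur as the set of indices not covered by a cut.

Fix such a $Z$. Let $\sigma$ be the sum of the success probabilities of all
attempts made so far to add indices of $Z$ to $S$. Since $(1-u)\exp(u)\le1$, the
process $\exp(\sigma)\cdot\mathbf 1[Z\cap S=\emptyset]$ is a nonnegative
supermartingale starting at $1$. It ever reaches $\exp(\Lambda)$ with probability
at most $\exp(-\Lambda)$. Moreover, $\sigma\ge\sum_{i\in Z}w_i$ at any submission
with $Z\cap S=\emptyset$.

Take $\Lambda=(2n+1)\ln(m+1)$. By a union bound, except with probability
$1/(m+1)$, every submitted cut leaves uncovered a total weight of at most
$\Lambda$. In that case $\sum_iw_i\le1+\Lambda T$ at the end. In every case
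$w_i<2$, and the success probabilities of all attempts for $i$ sum to at most
$2w_i$. Consequently,
\[
 \E|S|\le2\,\E\sum_iw_i=O(\Lambda T)=\tO(n^2/d).
\]

\emph{Cost of the searches.}
We keep $S\setminus J$ in a trie, rebuilt for each search, and we store
$b(\cdot)$ for every prefix of $J$. In Line~\ref{l:X} we compute only the probe
vector
\[
 x=(I_n-M^-M)\xi+M^-b(J),
\]
in $O(n^2)$ operations. Line~\ref{l:J} is an enumeration as in~\eqref{eq:lists}.
An appended index is tested for being a sink by one inner product with
$(I_n-MM^-)^\top\eta$. A backward step from $j$ computes $c_j^\top M^-$ and
$c_j^\top(I_n-M^-M)$, and then does a binary search over the prefixes of $J$. It
costs $\tO(n^2)$, including the update of $M,P,Q$. Altogether we spend
$\tO(n|S|)$ per search and $\tO(n^2)$ per layer, which is $\tO(n^3)$ in
expectation.

\emph{Cost of the submissions.}
The second probe vector needs a matrix $\Pi$ with kernel $Y_J$. We set $\Pi=I_n$
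at the start of a search. At each submission, we apply Lemma~\ref{lem:new} to the
vectors $b_i$ appended since the last update of $\Pi$. The terms $nk$ in that
lemma total $\tO(dn|S|)$. The dimension increases $\delta_t$ sum to at most $nH$.
By concavity, the other terms total, up to logarithmic factors,
\[
 n^2\sum_t(\delta_t+1)^{\theta-2}\le n^2T^{3-\theta}(nH+T)^{\theta-2}
 =\tO\bigl(n^\theta(TH)^{3-\theta}H^{2\theta-5}\bigr)=\tO(n^{\theta+1/2}).
\]
Here we used $5/2\le\theta\le3$. Finally, the monitor has expected cost
$\tO(mn+Tn^2+Hn^\theta)=\tO(mn+n^{\theta+1/2})$.
\end{proof}

\subsection{Step 2: Finding Vanishing Pair}

We now specify Step~2 and prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In Step~1, we abandon a call and restore $M$ if its cost or its number of layers
exceeds eight times the respective bound in Lemma~\ref{lem:step1}. As long as
$\rho-\rank M\ge2d-1$, each call still succeeds with probability at least $1/2$.

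For the first value of $d$ we have $\rho-\rank M\le n\le4d-2$. From a difference
of at most $4d-2$, at most two successes reduce it to at most $2d-2=4(d/2)-2$.
Hence, with probability at least $1-1/(2N)$, this invariant is maintained for all
$d$, and Step~1 ends with $\rank M=\rho$. The total length of the augmenting paths
is at most the number of layers, which is $\tO(n)$. This proves (i).

In Step~2, take $S=[m]$ and an empty $J$, and repeat Lines~\ref{l:X}
and~\ref{l:J} for $n+1$ layers. This costs $\tO(mn+n^3)$. No sink appears, since
Lemma~\ref{lem:aug} would otherwise give a specialization of rank $\rho+1$. In
some layer $Y_J$ does not grow, and nothing changes afterwards. The final pair
$(M^{-1}(Y_J),Y_J)$ is thus a cut of $M$ of value $\rho$ that covers every index.
It is therefore a cut of $A_0$.

We compute bases of its two subspaces by Lemma~\ref{lem:new} and~\eqref{eq:pre}.
Lemma~\ref{lem:pair} then gives $U,V$ with $\rho=\rank UAV\le\trank UAV\le\rho$,
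which proves (ii). Remark~\ref{rem:ideal} transfers the result to the actual run,
which we stop if it exceeds the stated operation bound.
\end{proof}

\begin{corollary}\label{cor:lmi}
Given two $n\times m$ matrices over a field as in Theorem~\ref{thm:main}, one can
find a largest set of columns that is independent in both, with probability at
least $1-1/N$, in $\tO(mn+n^{\theta+1/2})$ operations.
\end{corollary}

\begin{proof}
Let $b_i,c_i$ be the columns, ignore indices with a zero column, and put $A_0=O$.
By the Cauchy--Binet formula, $\rho$ is the largest size of a common independent
set. The rank is still $\rho$ when we keep only the $m'=\tO(n)$ indices with
$a_i\ne0$ in Theorem~\ref{thm:main}(i). Cunningham's algorithm~\cite{cunningham}
solves this smaller instance in $O(m'n^2\log n)=\tO(n^3)$ operations.
\end{proof}

\begin{remark}
The term $mn$ is necessary for dense inputs. Let $m\ge n\ge2$ and $A_0=O$. Take
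the $c_i$ in general position, and the $b_i$ in general position within the
hyperplane of vectors with coordinate sum zero. Then $A$ is singular, but
changing any one entry of any $b_i$ makes it nonsingular. Every bounded-error
algorithm must therefore read $\Omega(mn)$ entries. Thus Theorem~\ref{thm:main}
with $\theta=5/2$ is optimal up to logarithmic factors for $m\ge n^2$.
\end{remark}

\section{Monitoring Uncovered Indices}\label{sec:monitor}

This section proves Proposition~\ref{prop:monitor}. Put $L=\lceil\log T\rceil$
and $K=2\Delta L(L+1)$.

\subsection{Construction}

Every index has a \emph{level} in $\{0,\dots,L\}$, initially $0$. When a cut
arrives, level $\ell$ \emph{processes} it with probability $2^{-\ell}$, using a
fresh coin. A level that processes a cut reports all its uncovered indices.
Level $L$ does this by testing its indices one by one.

The indices of each level $\ell<L$ are distributed among \emph{filters}. A filter
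is an ordered list of disjoint nonempty \emph{groups}, each stored in a trie.
Number the chains $1,2,\dots$, and let $2^{\nu(h)}$ be the largest power of two
dividing $h$. On each level, filter $h$ is created just before chain $h$ and lives
through the chains $h,\dots,h+2^{\nu(h)}-1$. It starts with all its indices in one
group and never receives further indices. Initially all indices are in filter $1$
of level $0$. Filters with the same value of $\nu$ have disjoint lifetimes, so at
most $L+1$ filters of a level are alive at any time.

\paragraph{Processing a cut.}
A group may be \emph{frozen}; no group is frozen at the start of a chain. When a
level processes a cut, its filters treat each unfrozen group $G$ as follows.
Enumerate the sets $G^b$ and $G^c$ of~\eqref{eq:lists} alternately until one of
them is exhausted. By testing the members of that set, find and report the
uncovered indices $Z=G^b\cap G^c$. Put
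\[
 G^+=\begin{cases}G\setminus G^b&\text{if $G^b$ was exhausted first},\\
 G^c\setminus Z&\text{otherwise},\end{cases}
 \qquad G^-=G\setminus G^+ .
\]
Replace $G$ in the list by $G^+,G^-$ in this order, omit an empty part, and freeze
$G^+$.

We say that an index is \emph{raised} at this cut if it is put into $G^+$ or its
group was already frozen. Since $Y_t$ grows along a chain, we have
\begin{equation}\label{eq:raised}
 (c_i\not\perp X_t\text{ and }b_i\in Y_t)\ \Longrightarrow\
 i\text{ is raised at cut }t\ \Longrightarrow\ b_i\in Y_t .
\end{equation}
In particular, frozen groups contain no uncovered index.

\paragraph{Between chains $h$ and $h+1$.}
For each filter $(G_1,G_2,\dots)$, apply Lemma~\ref{lem:new} with $Y=0$ to
$b(G_1),b(G_2),\dots$. Keep the groups whose vectors are new, of which there are
at most $n$, and unfreeze them. The indices of the other groups are
\emph{expelled}. An index moves up one level upon its $K$th expulsion on its
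current level. The expelled indices, and the indices of filters whose lives have
ended, then enter filter $h+1$ of their level, unless that level is $L$.

If $G_j$ is not kept, then $b(G_j)$ is annihilated by every constant linear form
that annihilates $Y_{G_1\cup\dots\cup G_{j-1}}$. Comparing the coefficients of the
$\beta_i$ shows that
\begin{equation}\label{eq:spanned}
 b_i\in Y_{G_1\cup\dots\cup G_{j-1}}\qquad(i\in G_j).
\end{equation}

\subsection{Running Time}

An index that survives filter $h$ enters filter $h+2^{\nu(h)}$, which has a larger
value of $\nu$. An index is expelled at most $KL$ times, so it enters at most
$KL(L+1)=\tO(1)$ filters. All these insertions cost $\tO(mn)$.

To split a group $G$, we move $G^b$ or $G^c\setminus Z$, according to the case,
into a new trie. In both cases $G^c\setminus Z\subseteq G^+$ and
$G^b\setminus Z\subseteq G^-$. The cost of treating $G$ is therefore $\tO(n)$
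times
\[
 1+\min\{|G^b|,|G^c|\}\le1+|Z|+\min\{|G^+|,|G^-|\}.
\]
We sum the three terms on the right separately. A filter has at most $n$ unfrozen
groups at the start of a chain, and this number does not grow during the chain.
So the first term sums to $\tO(Tn)$. The second sums to at most $\Delta m$. Within
one filter, an index lies in the smaller part of a proper split at most $\log m$
times. So the third term sums to $\tO(m)$.

After a chain of $s$ cuts, a filter has at most $n(s+1)$ groups. All applications
of Lemma~\ref{lem:new} thus cost $\tO(Tn^2+Hn^\theta)$. Level $L$ has expected
cost $O(T2^{-L}mn)=O(mn)$. This proves the cost bound in
Proposition~\ref{prop:monitor}.

\subsection{Bounding Expulsions}

The matrix $A'=M_0+\sum_i\alpha_ib_ic_i^\top$ arises from $A$ by shifting the
symbols, so it has rank $\rho$. Its minors are affine in each $\alpha_i$, because
the coefficient of $\alpha_i$ has rank one. Fix a set $I^*\subseteq[m]$ such that
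the monomial $\prod_{i\in I^*}\alpha_i$ occurs in some $\rho\times\rho$ minor of
$A'$. Then $|I^*|\le n$. Let $\mu_t$ be the number of indices of $I^*$ not covered
by cut $t$, and define its \emph{gap} by
\[
 g_t=v(X_t,Y_t)-\rho+\mu_t .
\]

\begin{lemma}\label{lem:expel}
Every gap is nonnegative. The number of indices of $I^*$ that a filter expels is
at most the sum of the gaps of the cuts it processes.
\end{lemma}

For the proof, we combine a sequence of cuts into a pair of flags. Let
$(X_1,Y_1),\dots,(X_s,Y_s)$ be any cuts of $M_0$. Put $\cY^t_0=\F^n$ for all $t$,
and for $k\ge1$ define
\[
 \cY^0_k=0,\qquad \cY^t_k=\cY^{t-1}_k+\bigl(\cY^{t-1}_{k-1}\cap Y_t\bigr).
\]
By induction, $\cY^{t-1}_k\subseteq\cY^t_k\subseteq\cY^{t-1}_{k-1}$, and $\cY^t_k=0$
for $k>t$. We will repeatedly use that a vector of $\cY^{t-1}_k$ lies in
$\cY^t_k$, and even in $\cY^t_{k+1}$ if it belongs to $Y_t$. Define $\cX^t_k$ from
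the $X_t$ in the same way.

\begin{lemma}\label{lem:flags}
For $i\in I^*$, suppose that $b_i\in\cY^s_{h_i}$, and let $k_i$ be the number of
$t\in[s]$ with $c_i\not\perp X_t$. Then
\[
 \sum_{i\in I^*}(h_i-k_i)\le\sum_{t=1}^s\bigl(v(X_t,Y_t)-\rho\bigr).
\]
\end{lemma}

\begin{proof}
We have
\[
 \dim\cY^t_k-\dim\cY^{t-1}_k
 =\dim(\cY^{t-1}_{k-1}\cap Y_t)-\dim(\cY^{t-1}_k\cap Y_t).
\]
Summing over $k\ge1$ and over $t$ gives $\sum_{k\ge1}\dim\cY^s_k=\sum_t\dim Y_t$.
The same holds for $\cX$. By induction on $t$, we also have
$M_0\cX^t_k\subseteq\cY^t_k$ and $c_i\perp\cX^s_{k_i+1}$. For the latter, use
$\cX^t_k\subseteq\cX^{t-1}_k+X_t$ when $c_i\perp X_t$, and
$\cX^t_{k+1}\subseteq\cX^{t-1}_k$ otherwise.

Choose a basis of the codomain with weights
$\lambda_1,\dots,\lambda_n\in\{0,\dots,s\}$ such that $\cY^s_k$ is spanned by the
basis vectors of weight at least $k$. Choose a basis of the domain with weights
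$\kappa_1,\dots,\kappa_n$ for $\cX^s$ in the same way. Then
$\sum_j\lambda_j=\sum_t\dim Y_t$ and $\sum_l\kappa_l=\sum_t\dim X_t$. In these
bases, a nonzero $(j,l)$ entry of $M_0$ satisfies $\lambda_j-\kappa_l\ge0$. A
nonzero $(j,l)$ entry of $b_ic_i^\top$ with $i\in I^*$ satisfies
$\lambda_j-\kappa_l\ge h_i-k_i$.

By the Cauchy--Binet formula, $\prod_{i\in I^*}\alpha_i$ still occurs in some
$\rho\times\rho$ minor after the change of bases. Expanding that minor gives
$\rho$ positions in distinct rows and columns. They consist of one nonzero
position of $b_ic_i^\top$ for each $i\in I^*$, and otherwise of nonzero positions
of $M_0$. Sum $\lambda_j-\kappa_l$ over these positions. Each unused row has weight
at least $0$, and each of the $n-\rho$ unused columns has weight at most $s$.
Hence
\[
 \sum_{i\in I^*}(h_i-k_i)\le\sum_j\lambda_j-\sum_l\kappa_l+(n-\rho)s
 =\sum_{t=1}^s\bigl(v(X_t,Y_t)-\rho\bigr).\qedhere
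\]
\end{proof}

The next lemma shows that the vector of an expelled index lies one step deeper in
the flag than its own history would suggest.

\begin{lemma}\label{lem:gain}
Number the cuts processed by a filter as $1,2,\dots$, and form the flags from
these cuts. Suppose that the filter expels $i$ after cut $s'$, and that $i$ was
raised at $z$ of the first $s'$ cuts. Then $b_i\in\cY^{s'}_{z+1}$.
\end{lemma}

\begin{proof}
Let $z_t$ be the number of cuts among the first $t$ at which $i$ was raised.
Consider an index $j$ in an earlier group at the time of the expulsion. It was
separated from $i$ at some cut $\tau\le s'$, where $j$ was raised and $i$ was not.
Before $\tau$, the two indices were raised at the same cuts.

By~\eqref{eq:spanned}, we can write $b_i=u_1+\dots+u_{s'}$, where $u_\tau$ is a
combination of the $b_j$ for such indices $j$ separated at $\tau$.
From~\eqref{eq:raised} we obtain:
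\begin{enumerate}
\item[(a)] $u_\tau\in\cY^\tau_{z_\tau+1}$ for every $\tau$;
\item[(b)] if $i$ is raised at $t$, then $u_t=0$, and $b_i$ and all $u_\tau$ with
$\tau>t$ lie in $Y_t$.
\end{enumerate}
We claim that $f_t:=u_1+\dots+u_t$ lies in $\cY^t_{z_t+1}$. This is clear for
$t=0$. If $i$ is not raised at $t$, then $z_t=z_{t-1}$, and the claim follows from
induction and (a). If $i$ is raised at $t$, then (b) gives
\[
 f_t=f_{t-1}=b_i-\sum_{\tau>t}u_\tau\in Y_t .
\]
Hence $f_t\in\cY^{t-1}_{z_{t-1}+1}\cap Y_t\subseteq\cY^t_{z_t+1}$. Taking $t=s'$
proves the lemma.
\end{proof}

\begin{example}
Let $b_1=e_1$, $b_2=e_2$, and $b_3=e_1+e_2$ in $\F^2$, with $Y_1=\F e_1$ and
$Y_2=\F e_2$ in different chains. If index $t$ is raised at cut $t$ for $t=1,2$,
the groups become $\{1\},\{2\},\{3\}$, and index $3$ is expelled. It was never
raised, yet $b_3\in\cY^2_1=\F^2$.
\end{example}

\begin{proof}[Proof of Lemma~\ref{lem:expel}]
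For a sequence of $s$ cuts, let $o_i$ be the number of $t$ with $c_i\not\perp X_t$
and $b_i\in Y_t$. Then $b_i\in\cY^s_{o_i}$, and $k_i-o_i$ is the number of cuts
that do not cover $i$. Lemma~\ref{lem:flags} for a single cut, with $h_i=o_i$,
gives $g_t\ge0$.

Now take all the cuts processed by a filter. Let $R$ be the set of indices of
$I^*$ that it expels. By Lemma~\ref{lem:gain} and the first implication
in~\eqref{eq:raised}, we have $b_i\in\cY^s_{o_i+1}$ for $i\in R$. Here each cut
after the expulsion with $b_i\in Y_t$ contributes one more step. Apply
Lemma~\ref{lem:flags} with $h_i=o_i+1$ on $R$ and $h_i=o_i$ on $I^*\setminus R$.
This gives $|R|-\sum_t\mu_t\le\sum_t(v(X_t,Y_t)-\rho)$, as required.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:monitor}}

It remains to prove~\eqref{eq:monitor}. Let $\Gamma=\sum_tg_t$, summed over all
submitted cuts. Let $\chi_{t\ell}$ indicate that level $\ell$ processes cut $t$.
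Conditioned on the past and on cut $t$, its mean is $2^{-\ell}$. Let $n_\ell$ be
the number of indices of $I^*$ that ever reach level $\ell$, so $n_0\le n$.

An index reaches level $\ell+1$ only after $K$ expulsions on level $\ell$. At most
$L+1$ filters of level $\ell$ process any one cut. Lemma~\ref{lem:expel} therefore
gives $Kn_{\ell+1}\le(L+1)\sum_t\chi_{t\ell}g_t$, and so
\begin{equation}\label{eq:levels}
 \E n_{\ell+1}\le\frac{L+1}{K}\,2^{-\ell}\,\E\Gamma\qquad(0\le\ell<L).
\end{equation}

Let $\mu_{t\ell}$ be the number of indices of $I^*$ that are on level $\ell$ when
cut $t$ arrives and are not covered by it. All of them are reported if
$\chi_{t\ell}=1$, and no index is reported more than $\Delta$ times. Thus
$\sum_t\chi_{t\ell}\mu_{t\ell}\le\Delta n_\ell$, which implies
$\E\sum_t\mu_{t\ell}\le2^\ell\Delta\,\E n_\ell$. Summing over $\ell$ and
using~\eqref{eq:levels}, we get
\[
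 \E\sum_t\mu_t\le\Delta n+\frac{2\Delta L(L+1)}{K}\,\E\Gamma=\Delta n+\E\Gamma .
\]
All these sums are bounded, and
$\sum_t(\rho-v(X_t,Y_t))=\sum_t\mu_t-\Gamma$. This proves~\eqref{eq:monitor}.
\qed

\section{Conclusion}\label{sec:conc}

We have shown that, over a sufficiently large field, a Monte Carlo algorithm with
fast matrix multiplication finds the rank and a vanishing pair of a 1CM-matrix in
$\tO(mn+n^3)$ operations. For dense inputs with $m\ge n^2$, this matches the cost
of reading the input up to logarithmic factors.

The result is asymptotic. The hidden power of $\log N$ is large, and we have not
implemented the method or studied its numerical stability. We leave open whether
$n^3$ can be lowered to $n^\omega$, and whether $mn$ can be replaced by the number
of nonzero entries.

\begin{thebibliography}{99}\small
\bibitem{avz} A.~Amanov, M.~van den Berg, and J.~Zuiddam. Multiplying matrices via
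polynomials: exposition and barriers. arXiv:2610.30054, 2026.
\bibitem{assadi} S.~Assadi. A simple $(1-\varepsilon)$-approximation semi-streaming
algorithm for maximum (weighted) matching. \emph{SOSA}, 2024.
\bibitem{bs} J.~L. Bentley and J.~B. Saxe. Decomposable searching problems I:
Static-to-dynamic transformation. \emph{J. Algorithms} 1, 1980.
\bibitem{bbst} A.~Bernstein, J.~Blikstad, T.~Saranurak, and T.-W. Tu. Maximum flow
by augmenting paths in $n^{2+o(1)}$ time. \emph{FOCS}, 2024.
\bibitem{bmnt} J.~Blikstad, S.~Mukhopadhyay, D.~Nanongkai, and T.-W. Tu. Fast
algorithms via dynamic-oracle matroids. \emph{STOC}, 2023.
\bibitem{clssw} D.~Chakrabarty, Y.~T. Lee, A.~Sidford, S.~Singla, and S.~C. Wong.
Faster matroid intersection. \emph{FOCS}, 2019.
\bibitem{ckl} H.~Y. Cheung, T.~C. Kwok, and L.~C. Lau. Fast matrix rank algorithms
and applications. \emph{J. ACM} 60, 2013.
\bibitem{clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer
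programming when the dimension is small. \emph{J. ACM} 42, 1995.
\bibitem{cw} D.~Coppersmith and S.~Winograd. Matrix multiplication via arithmetic
progressions. \emph{J. Symbolic Comput.} 9, 1990.
\bibitem{cunningham} W.~H. Cunningham. Improved bounds for matroid partition and
intersection algorithms. \emph{SIAM J. Comput.} 15, 1986.
\bibitem{hamada} K.~Hamada. Improved algorithms for linear matroid intersection.
arXiv:2612.35047, 2026.
\bibitem{harvey} N.~J.~A. Harvey. Algebraic algorithms for matching and matroid
problems. \emph{SIAM J. Comput.} 39, 2009.
\bibitem{hirai} H.~Hirai. Computing the degree of determinants via discrete convex
optimization on Euclidean buildings. \emph{SIAM J. Appl. Algebra Geom.} 3, 2019.
\bibitem{imh} O.~H. Ibarra, S.~Moran, and R.~Hui. A generalization of the fast LUP
matrix decomposition algorithm and applications. \emph{J. Algorithms} 3, 1982.
\bibitem{ikqs} G.~Ivanyos, M.~Karpinski, Y.~Qiao, and M.~Santha. Generalized Wong
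sequences and their applications to Edmonds' problems. \emph{J. Comput. Syst.
Sci.} 81, 2015.
\bibitem{iks} G.~Ivanyos, M.~Karpinski, and N.~Saxena. Deterministic polynomial
time algorithms for matrix completion problems. \emph{SIAM J. Comput.} 39, 2010.
\bibitem{iwamasa} Y.~Iwamasa. Blow-up size for the noncommutative rank of linear
symbolic matrices with low-rank coefficients. arXiv:2611.31963, 2026.
\bibitem{lovasz} L.~Lov\'asz. Singular spaces of matrices and their application in
combinatorics. \emph{Bol. Soc. Brasil. Mat.} 20, 1989.
\bibitem{os} T.~Oki and Y.~Song. Structural preprocessing method for nonlinear
differential-algebraic equations using linear symbolic matrices.
arXiv:2403.10260, 2024.
\bibitem{pt} R.~Paige and R.~E. Tarjan. Three partition refinement algorithms.
\emph{SIAM J. Comput.} 16, 1987.
\bibitem{pryce} J.~D. Pryce. A simple structural analysis method for DAEs.
\emph{BIT} 41, 2001.
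\bibitem{quanrud} K.~Quanrud. Adaptive sparsification for matroid intersection.
\emph{ICALP}, 2024.
\bibitem{soma} T.~Soma. Fast deterministic algorithms for matrix completion
problems. \emph{SIAM J. Discrete Math.} 28, 2014.
\bibitem{terao} T.~Terao. Faster approximate linear matroid intersection.
arXiv:2604.11725, 2026.
\bibitem{uznanski} P.~Uzna\'nski. Rectangular matrix multiplication from polynomial
products. arXiv:2610.10494, 2026.
\end{thebibliography}

\end{document}
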